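# Constrained Online Convex Optimization without Slater's Condition: A Short Proof via Dual Overflow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Lee and Lee showed that online convex optimization with stochastic constraints admits an anytime algorithm with $O(\sqrt T)$ expected regret and $O(\sqrt T\log T)$ expected constraint violation, without Slater's condition. We give a simpler proof of this guarantee by simplifying the algorithm. The dual variable is clipped to $[0,1]$, and whatever overflows increases a scalar weight. The slack in the projection inequality pays for that increase, so the analysis needs no exponential Lyapunov function, AdaGrad bound or adaptive regularizer. The proof consists of two elementary lemmas and gives the stronger violation bound $O(\sqrt{T\log T})$. The same lemmas cover strongly convex losses and adversarial constraints, and a third gives high-probability bounds.

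## 1 Introduction

In constrained online convex optimization (COCO), a learner picks a point $x_t$ from a convex set and only afterwards sees a convex loss $f_t$ and a convex constraint function $g_t$. Against a comparator $x^\star$, it tries to keep two quantities small:
$$
\mathrm{Regret}(T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big),\qquad
\mathrm{Violation}(T)=\sum_{t=1}^T g_t(x_t).
$$

When the $g_t$ are i.i.d., the comparator only has to be feasible in expectation. Yu, Neely and Wei [15] bounded both quantities by $O(\sqrt T)$ under Slater's condition. Wei, Yu and Neely [14] weakened this hypothesis to a bound on Lagrange multipliers. Sinha and Vaze [12] need neither hypothesis, but their comparator must satisfy every realized constraint.

Yu, Lee and Lee [16] removed all of these restrictions. Their main theorem [16, Theorem 1] provides an anytime algorithm with $O(\sqrt T)$ expected regret and $O(\sqrt T\log T)$ expected violation. It derives multipliers $\lambda_t$ from a time-varying exponential potential and runs AdaGrad on $f_t+\lambda_tg_t$. This creates an error of order $(\sum_t\lambda_t^2)^{1/2}$, which is cancelled by an adaptive regularizer. A further argument then bounds the accumulated regularizer. We show that the error need not be created in the first place.

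### 1.1 Our Contributions

- **A short proof of the main guarantee.** Theorem 1 gives $O(\sqrt T)$ expected regret and $O(\sqrt{T\log T})$ expected violation, with the assumptions and comparator of [16]. Section 6 contains the whole proof.
- **High-probability bounds.** Shrinking one deterministic step size gives $O(\sqrt T)$ regret and $O(\sqrt{T\log T\log(T/\delta)})$ violation with probability $1-\delta$ (Theorem 2). The regret bound does not depend on $\delta$.
- **The remaining settings.** Theorems 3 and 4 treat strongly convex losses and adversarial constraints. Thus the rates in all six theorems of [16] are matched or improved.

Our theorems concern the update rule of Section 3, and we do not reanalyze the particular iteration of [16]. Like theirs, our algorithm makes one projection onto the decision set per round, uses only first-order information at $x_t$, does not know $T$, and never restarts.

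Sections 2–4 give the model, the algorithm and the idea behind it. Section 5 states the results, and Sections 6–8 prove them.

### 1.2 Related Work

The closest work is [16]. From it and from [12] we keep the plan of bounding regret plus a potential, and then using the trivial linear lower bound on regret to control the potential. The additive form of our inverse step size also appears in the strongly convex case of [16].

The regularizer of [16] has since been used for linear constrained MDPs [17] and by Aggarwal [1] for adversarial constraints observed with noise. In the latter model, Aggarwal obtains $O(\sqrt{T\log T})$ violation with a dual parameter of order $\sqrt{\log T/T}$ and proves a matching lower bound. That rate and tuning therefore precede ours. His algorithm retains the exponential potential, the adaptive step size and the regularizer, and it uses restarts when $T$ is unknown.

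Several of our ingredients are familiar. The gradient step is analyzed as by Zinkevich [18] and Hazan, Agarwal and Kale [4]. Damped primal-dual updates for long-term constraints go back to Mahdavi, Jin and Yang [9]. Dividing the primal step and multiplying the dual step by a common weight is the "primal weight" of Applegate et al. [2]. Letting a step size grow with the range explored by the iterates is the idea of DoG, due to Ivgi, Hinder and Carmon [6], who also control weighted martingales by summation by parts. The reflected sum in Section 7 is the recursion of Lindley [8] and Page [10]. Our contribution is the overflow rule and its analysis by a single potential.

## 2 Preliminaries

We write $[a]_+=\max\{a,0\}$, $\|\cdot\|$ for the Euclidean norm, and $\nabla$ for a subgradient. Let $\mathcal X\subseteq\mathbb R^d$ be compact and convex, and let all $f_t,g_t$ be convex and subdifferentiable on $\mathcal X$. The hypotheses are those of [16].

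**Assumption.** The diameter of $\mathcal X$ is at most $D$. On $\mathcal X$, we have $\|\nabla f_t\|\le L$, $\|\nabla g_t\|\le L$ and $|g_t|\le G$.

We measure $x$ in units of $D$, losses in units of $DL$, and constraints in units of $\max\{G,DL\}$. We may thus take
$$D=L=G=1.$$
To return to the original units, multiply regret bounds by $DL$ and violation bounds by $\max\{G,DL\}$. A strong convexity constant $\mu$ becomes $\mu D/L$ under this scaling, and we keep calling it $\mu$. Since $f_t(x_t)-f_t(x^\star)\ge\nabla f_t(x^\star)^\top(x_t-x^\star)\ge-1$, we always have
$$\mathrm{Regret}(T)\ge -T.\tag{1}$$

There are two settings.

- **Stochastic constraints.** The $g_t$ are i.i.d. The losses and the comparator are chosen independently of them, and $x^\star$ lies in $\{x\in\mathcal X:\mathbb E[g_1(x)]\le0\}$. In particular, $x^\star$ may minimize the total loss over this set. If $\mathcal F_t$ is generated by all the losses, $x^\star$ and $g_1,\dots,g_t$, then
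$$\mathbb E[g_t(x^\star)\mid\mathcal F_{t-1}]\le0.\tag{2}$$
- **Adversarial constraints.** The $g_t$ are arbitrary, and $g_t(x^\star)\le0$ for all $t\le T$. Here we bound the hard violation $\mathrm{Violation}_+(T)=\sum_{t=1}^T[g_t(x_t)]_+$.

Constants hidden in $O(\cdot)$ depend only on $D,L,G$ and, where relevant, $\mu$.

## 3 Unified Algorithm for COCO

Besides $x_t$, the algorithm stores a dual variable $p_t\in[0,1]$ and a weight $w_t>0$.

**Algorithm 1 (primal-dual gradient steps with overflow).** Start from any $x_1\in\mathcal X$, with $p_1=0$ and $w_1=1$. In round $t$, set $\lambda_t=\gamma_tw_tp_t$, play $x_t$, observe $f_t$ and $g_t$, and update
$$
\begin{aligned}
x_{t+1}&=\mathrm{proj}_{\mathcal X}\Big(x_t-\frac{\nabla f_t(x_t)+\lambda_t\nabla g_t(x_t)}{h_t+w_t}\Big),\\
p_{t+1}&=\mathrm{proj}_{[0,1]}(y_t),&&\text{where } y_t=p_t+\gamma_tg_t(x_t),\\
w_{t+1}&=\Big(1+\frac{o_t}2-\beta_t\Big)w_t+\frac1{(t+1)^2},&&\text{where } o_t=[y_t-1]_+.
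\end{aligned}
$$

We call $o_t$ the *overflow*. The parameters are deterministic:
$$
\beta_t=\frac{\log(t+2)}{t+2},\qquad \gamma_t=\sqrt{\beta_t/\kappa_t},
$$
with $h_t$ and $\kappa_t$ chosen as follows.

- For convex losses, $h_t=\sqrt t$, and we set $\mu=0$. For $\mu$-strongly convex losses, $h_t=\mu t$.
- For expected bounds and for adversarial constraints, $\kappa_t=1$. For bounds with confidence $1-\delta$,
$$\kappa_t=2(1+\ell_t),\qquad \ell_t=\log(2t^2/\delta).\tag{3}$$

In every case $\gamma_t$ is nonincreasing and $\gamma_t^2\le\beta_t\le\frac12$. It follows that $0\le o_t\le1$, $w_t\ge t^{-2}$ and $0\le\lambda_t\le\gamma_tw_t$.

## 4 The Role of the Overflow

This section is motivation and is not used in the proofs.

### 4.1 Key Mechanism

Our potential is $w_tY_t$, where
$$
Y_t=1+\tfrac12\|x_t-x^\star\|^2+\tfrac12p_t^2\in[1,2].\tag{4}
$$
Apart from the constant, $Y_t$ is the usual squared distance from $(x_t,p_t)$ to $(x^\star,0)$. A primal-dual gradient step has a second-order error of $\gamma_t^2$ in this distance. Clipping at $1$ also yields a gain of $o_t$, which the usual analysis discards.

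Because $Y_t$ lies between $1$ and $2$, both terms can be traded for relative changes in $w_t$ without knowing $x^\star$. Shrinking the weight by the fraction $\beta_t$ pays for the error, and the gain pays for enlarging it by the fraction $o_t/2$. Hence regret plus $w_{T+1}$ is small in expectation.

On the other hand, sustained violation must overflow the interval $[0,1]$, and overflow makes the weight grow geometrically. So the violation is controlled by $\log w_{T+1}$.

### 4.2 Comparison with the Existing Analysis

The proof of [16, Theorem 1] uses five lemmas and two auxiliary ones. The table shows what replaces each of its estimates, and the last row compares the high-probability arguments.

| Task | Yu, Lee and Lee [16] | This paper |
|---|---|---|
| Dual drift | Second-order expansion of an exponential, including the regularizer | Expanding one square |
| Unknown horizon | Bounding and summing the changes of the potential | No separate estimate |
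| Large multipliers | AdaGrad bound [3], cancelled by the regularizer | $1\le Y_t\le2$ |
| Cost of stabilization | A random self-normalized sum, bounded using all the $\mathbb E[\lambda_t]$ | The deterministic sum $\sum_t\beta_t/\gamma_t$ |
| High probability | Peeling, a new regularizer, and new drift and sum estimates | One additional lemma |

## 5 Main Results

Explicit constants refer to the normalization of Section 2.

### 5.1 Stochastic Constraints

**Theorem 1.** *Under stochastic constraints, Algorithm 1 with $h_t=\sqrt t$ and $\kappa_t=1$ satisfies, for every $T\ge1$,*
$$
\mathbb E[\mathrm{Regret}(T)]\le\tfrac32\sqrt T+4,\qquad
\mathbb E[\mathrm{Violation}(T)]\le25\sqrt{(T+2)\log(T+2)}.
$$

**Theorem 2.** *Let $\delta\in(0,1)$ and $T\ge1$. Under stochastic constraints, Algorithm 1 with $h_t=\sqrt t$ and $\kappa_t$ as in (3) satisfies, with probability at least $1-\delta$,*
$$
\mathrm{Regret}(T)\le\tfrac32\sqrt T+4,\qquad
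\mathrm{Violation}(T)\le28\sqrt{\kappa_T(T+2)\log(T+2)}.
$$

The last bound is $O(\sqrt{T\log T\log(T/\delta)})$, and hence $O(\sqrt T\log(T/\delta))$.

### 5.2 Extension to Strongly Convex Losses

**Theorem 3.** *If the losses are $\mu$-strongly convex with $\mu>0$ and we take $h_t=\mu t$, then Theorems 1 and 2 hold with the regret bound $4+(1+\log T)/(2\mu)$ and with violation bounds of the same order as before.*

### 5.3 Adversarial Constraints

As in [12, 16], we run the algorithm on $[g_t]_+$ in place of $g_t$. Anytime guarantees in this setting were given earlier in [11, 16].

**Theorem 4.** *Under adversarial constraints, Algorithm 1 applied to $[g_t]_+$ with $\kappa_t=1$ has $\mathrm{Violation}_+(T)=O(\sqrt{T\log T})$. Its regret is $O(\sqrt T)$ for convex losses with $h_t=\sqrt t$, and $O(\log T)$ for $\mu$-strongly convex losses with $h_t=\mu t$.*

## 6 Analysis under Stochastic Constraints: Expected Bounds

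Both lemmas below hold for every realization of the functions and for all parameter choices of Section 3. Put
$$
B_T=4+\frac{h_T-\mu T}{2}+\sum_{t=1}^T\frac1{2h_t}.
$$

**Lemma 5.** *For every $x^\star\in\mathcal X$ and $T\ge1$,*
$$
\mathrm{Regret}(T)+w_{T+1}+\sum_{t=1}^T(\beta_t-\gamma_t^2)w_t\le B_T+\sum_{t=1}^T\lambda_tg_t(x^\star).
$$

*Proof.* Let $d_t=\frac12\|x_t-x^\star\|^2$ and $r_t=f_t(x_t)-f_t(x^\star)$. We write one inequality for each update.

For $x$, nonexpansiveness of the projection and convexity give
$$
(h_t+w_t)(d_{t+1}-d_t)\le-r_t-\mu d_t-\lambda_t\big(g_t(x_t)-g_t(x^\star)\big)+\frac1{2h_t}+\frac{\gamma_t^2w_t}2.\tag{5}
$$
Here the squared-gradient term was bounded by Cauchy–Schwarz:
$$
\frac{\|\nabla f_t(x_t)+\lambda_t\nabla g_t(x_t)\|^2}{h_t+w_t}\le\frac{(1+\gamma_tw_t)^2}{h_t+w_t}\le\frac1{h_t}+\gamma_t^2w_t.
$$

For $p$, we have $p_{t+1}^2+2o_t\le y_t^2$. Indeed, this reads $1+2o_t\le(1+o_t)^2$ if $y_t>1$, and $[y_t]_+^2\le y_t^2$ otherwise. Expanding $y_t^2$ and multiplying by $w_t/2$ gives
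$$
\frac{w_t}2\big(p_{t+1}^2-p_t^2\big)\le\lambda_tg_t(x_t)-o_tw_t+\frac{\gamma_t^2w_t}2.\tag{6}
$$

For $w$, the bounds $1\le Y_{t+1}\le2$ in (4) give
$$
(w_{t+1}-w_t)Y_{t+1}\le o_tw_t-\beta_tw_t+\frac2{(t+1)^2}.\tag{7}
$$

When we add (5)–(7), the terms $\lambda_tg_t(x_t)$ and $o_tw_t$ cancel, leaving
$$
\begin{aligned}
&r_t+w_{t+1}Y_{t+1}-w_tY_t+(\beta_t-\gamma_t^2)w_t\\
&\qquad\le\lambda_tg_t(x^\star)+\big[(h_t-\mu)d_t-h_td_{t+1}\big]+\frac1{2h_t}+\frac2{(t+1)^2}.
\end{aligned}
$$
Sum over $t\le T$. With $h_0=0$, the brackets total at most $\sum_t(h_t-h_{t-1}-\mu)d_t\le(h_T-\mu T)/2$, since the coefficients are nonnegative and $d_t\le\frac12$. Finally, $Y_{T+1}\ge1$ and $w_1Y_1+\sum_t2/(t+1)^2\le2\sum_{t\ge1}t^{-2}<4$. ∎

**Lemma 6.** *For every $T\ge1$,*
$$
\mathrm{Violation}(T)\le\frac{3\log w_{T+1}+19\log(T+2)}{\gamma_T}.
$$

*Proof.* We have $w_{t+1}/w_t\ge(1+o_t/2)(1-\beta_t)$. Applying $\log(1+a)\ge a/(1+a)$ to both factors, with $o_t\le1$ and $\beta_t\le\frac12$, gives $3\log(w_{t+1}/w_t)\ge o_t-6\beta_t$.

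Let $z_t=p_t+3\log(t^2w_t)\ge0$. Since $y_t\le p_{t+1}+o_t$,
$$
\gamma_tg_t(x_t)\le p_{t+1}-p_t+o_t\le z_{t+1}-z_t+6\beta_t.
$$
Divide by $\gamma_t$ and sum. As $z_t\ge0$ and $1/\gamma_t$ is nondecreasing,
$$
\mathrm{Violation}(T)\le\frac{z_{T+1}}{\gamma_T}+6\sum_{t=1}^T\sqrt{\kappa_t\beta_t}.
$$
To finish, note that $z_{T+1}\le3\log w_{T+1}+7\log(T+2)$ and
$$
\sum_{t=1}^T\sqrt{\kappa_t\beta_t}\le2\sqrt{\kappa_T(T+2)\log(T+2)}=\frac{2\log(T+2)}{\gamma_T}.\qquad∎
$$

### 6.1 Proof of Theorem 1

Each $\lambda_t$ is nonnegative, bounded and $\mathcal F_{t-1}$-measurable, so (2) gives $\mathbb E[\lambda_tg_t(x^\star)]\le0$. By Lemma 5,
$$
\mathbb E[\mathrm{Regret}(T)]+\mathbb E[w_{T+1}]\le B_T.
$$
Thus $\mathbb E[\mathrm{Regret}(T)]\le B_T$, and $\mathbb E[w_{T+1}]\le T+B_T$ by (1). Lemma 6 and Jensen's inequality give
$$
\mathbb E[\mathrm{Violation}(T)]\le\frac{3\log(T+B_T)+19\log(T+2)}{\gamma_T}.\tag{8}
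$$
For $h_t=\sqrt t$ we have $B_T\le\frac32\sqrt T+4$, so $T+B_T\le(T+2)^2$. The right side of (8) is then at most $25\sqrt{(T+2)\log(T+2)}$. ∎

## 7 Analysis under Stochastic Constraints: High-Probability Bounds

Under (3), the sum $\sum_t(\beta_t-\gamma_t^2)w_t$ in Lemma 5 is positive and can absorb the fluctuations of the comparator term. We use two classical facts.

- *Hoeffding's lemma* [5]. If $|X|\le c$ and $\mathbb E[X\mid\mathcal F]\le0$, then $\mathbb E[e^{\theta X}\mid\mathcal F]\le e^{\theta^2c^2/2}$ for all $\theta\ge0$.
- *Ville's inequality* [13; 7, Theorem 3.9]. A nonnegative supermartingale started at $1$ ever reaches $a>0$ with probability at most $1/a$.

**Lemma 7.** *Let the constraints be stochastic and let $\kappa_t$ be as in (3). With probability at least $1-\delta$, for all $T\ge1$,*
$$
\sum_{t=1}^T\lambda_tg_t(x^\star)\le\frac{w_{T+1}}2+\sum_{t=1}^T(\beta_t-\gamma_t^2)w_t.
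$$

*Proof.* Let $X_t=\gamma_tp_tg_t(x^\star)$, so that $|X_t|\le\gamma_t$ and $\mathbb E[X_t\mid\mathcal F_{t-1}]\le0$. Define
$$N_1=0,\qquad N_{t+1}=[N_t+X_t-\ell_t\gamma_t^2]_+.$$
For each fixed $s\ge1$, Hoeffding's lemma shows that
$$
M^{(s)}_t=\exp\Big(2\ell_s\sum_{\tau=s}^t\big(X_\tau-\ell_s\gamma_\tau^2\big)\Big),\qquad t\ge s-1,
$$
is a supermartingale started at $1$.

Suppose $N_{t+1}>\frac12$, and let $s\le t$ be the last index with $N_s=0$. Then $N_{t+1}=\sum_{\tau=s}^t(X_\tau-\ell_\tau\gamma_\tau^2)$, and $\ell_\tau\ge\ell_s$ implies $M_t^{(s)}>e^{\ell_s}$. By Ville's inequality and a union bound over $s$, the probability that this ever happens is at most $\sum_s\delta/(2s^2)<\delta$.

Otherwise $0\le N_t\le\frac12$ for all $t$. Using $X_t\le N_{t+1}-N_t+\ell_t\gamma_t^2$, summation by parts and $w_t-w_{t+1}\le\beta_tw_t$, we obtain
$$
\begin{aligned}
\sum_{t=1}^Tw_tX_t
&\le w_{T+1}N_{T+1}+\sum_{t=1}^T(w_t-w_{t+1})N_{t+1}+\sum_{t=1}^T\ell_t\gamma_t^2w_t\\
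&\le\frac{w_{T+1}}2+\sum_{t=1}^T\Big(\frac{\beta_t}2+\ell_t\gamma_t^2\Big)w_t.
\end{aligned}
$$
This is the claim, because $w_tX_t=\lambda_tg_t(x^\star)$ and (3) gives $\ell_t\gamma_t^2=\beta_t/2-\gamma_t^2$. ∎

### 7.1 Proof of Theorem 2

On the event of Lemma 7, Lemma 5 gives $\mathrm{Regret}(T)+w_{T+1}/2\le B_T$. Hence $\mathrm{Regret}(T)\le B_T$, and $w_{T+1}\le2(T+B_T)$ by (1). By Lemma 6,
$$
\mathrm{Violation}(T)\le\frac{3\log(2T+2B_T)+19\log(T+2)}{\gamma_T}.\tag{9}
$$
For $h_t=\sqrt t$ we have $2T+2B_T\le(T+2)^3$, which gives the stated bound. ∎

## 8 Analysis under Strongly Convex Losses and Adversarial Constraints

### 8.1 Proof of Theorem 3

The regret bound $B_T$ and inequalities (8) and (9) were derived for either choice of $h_t$. For $h_t=\mu t$ we have $B_T\le4+(1+\log T)/(2\mu)$, so the numerators in (8) and (9) are still $O(\log(T+2))$. ∎

### 8.2 Proof of Theorem 4

The function $[g_t]_+$ is convex and bounded by $1$. It has the subgradient $\nabla g_t(x)$ where $g_t(x)>0$, and $0$ elsewhere. So Lemmas 5 and 6 apply to it.

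Since $[g_t(x^\star)]_+=0$, Lemma 5 gives $\mathrm{Regret}(T)+w_{T+1}\le B_T$. This is the regret bound, and with (1) it gives $w_{T+1}\le T+B_T$. Lemma 6 now bounds $\mathrm{Violation}_+(T)$ by the right side of (8). ∎

## 9 Conclusion

The guarantees of Yu, Lee and Lee follow from projected primal-dual gradient steps together with one weight that grows when the dual variable overflows. The argument relies on the bounded diameter of $\mathcal X$, which keeps $Y_t$ in $[1,2]$. A natural next question is whether it extends to mirror descent with an unbounded Bregman divergence.
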